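# TRACKING $k$ CLUSTERS TAKES $k^2$ MOTION VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A motion vector is a segment, and it is also a point that moves along this segment. Existing coresets for segment clustering integrate over time and keep the centers still. We ask how many of $n$ motion vectors must be kept, with fixed weights, to preserve the $k$-means loss within $1\pm\epsilon$ at *every instant* and for every choice of centers. We prove that the worst-case answer lies between $(1-6\epsilon)k^2-2k$ and $k^2+\tilde O(k/\epsilon^4)$, in every dimension. It is therefore $(1+o(1))k^2$ whenever $\epsilon$ tends to zero and exceeds $k^{-1/4}$ by a suitable polylogarithmic factor. Analogous bounds hold for $k$-median and for all powers $r\ge1$ of the distance. The coreset is a subset of the input and is computed in polynomial time. The lower bound holds on the line, even for coresets made of arbitrary segments.

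## 1 INTRODUCTION

This work determines how far a set of motion vectors can be compressed if its clusters are to be followed over time.

### 1.1 Video tracking

Anonymous (2024) tracks objects by clustering the motion vectors that a video encoder produces. Each vector is treated as a segment, and its loss is the integral, along the segment, of the distance to $k$ fixed centers. The segments are then replaced by a small weighted set of points.

### 1.2 Motion vectors

The variable of this integral is time. Objects move during the interval, so their centers should move too. When objects meet or separate, a vector may also change its cluster. A set of stationary points does not record when each location was visited, so it cannot support such queries.

### 1.3 Our approach

We require the approximation to hold before integrating.

**Definition 1.1.** A *segment* is an affine map $\ell:[0,1]\to\mathbb R^d$. A *weighted set* $(L,w)$ is a finite multiset $L$ of segments with weights $w:L\to(0,\infty)$. A *query* $Q=(x,C)$ consists of a time $x\in[0,1]$ and a set $C\subset\mathbb R^d$ with $1\le|C|\le k$. For a fixed real $r\ge1$, its *loss* is
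$$\operatorname{loss}((L,w),Q):=\sum_{\ell\in L}w(\ell)\,D(\ell(x),C)^r,\qquad D(p,C):=\min_{c\in C}\|p-c\|_2 .$$

The cases $r=1$ and $r=2$ are $k$-median and $k$-means.

**Problem 1 (Tracking).** How many segments are needed, in the worst case, to approximate the loss of every query within a factor of $1\pm\epsilon$?

It is not evident that the answer is independent of $n$. The segments that matter change with time, and the optimal loss may vary by an unbounded factor over $[0,1]$. We show that any $k^2+m$ segments contain $\Omega(m)$ disjoint pairs that stay close at all times, relative to the optimal loss at each time. We merge such pairs at random and repeat. A grid of segments between the terms of a geometric progression shows that the term $k^2$ is necessary.

### 1.4 Coresets

**Definition 1.2.** A weighted set $(S,w')$ is an *$(\epsilon,k)$-tracking coreset* for $(L,w)$ if every query $Q$ satisfies
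$$\big|\operatorname{loss}((S,w'),Q)-\operatorname{loss}((L,w),Q)\big|\le\epsilon\cdot\operatorname{loss}((L,w),Q).$$

**Why every instant?** The inequality can be integrated over any time window, along any measurable trajectories of the $k$ centers. The window $[0,1]$ with stationary centers gives the segment loss of Anonymous (2024) for unit center weights.

**Coresets made of segments.** Our coreset consists of input motion vectors. Neither the chosen vectors nor their weights change with time.

## 2 THEORETICAL RESULTS

This section states the algorithms and the bounds. The proofs are in the appendix.

### 2.1 Notation and definitions

**Notations.** Norms are Euclidean unless marked otherwise, and $\log=\log_2$. Constants, including those in $O(\cdot)$, depend only on $r$. A tilde hides factors polylogarithmic in $k/\epsilon$. Running times count operations on real numbers. Put $\bar r:=\max\{2,r\}$ and
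$$\Psi(\epsilon):=\min\big\{d\,\epsilon^{-\bar r},\ \epsilon^{-r-2}\log^2(1/\epsilon)\big\}.$$
When $(L,w)$ is understood, we write $\operatorname{loss}(Q)$, and $\operatorname{opt}(x):=\min_C\operatorname{loss}(x,C)$.

**Definition 2.1.** $N(k,\epsilon,d)$ is the least $N$ such that every weighted set $(L,w)$ in $\mathbb R^d$ has an $(\epsilon,k)$-tracking coreset $(S,w')$ with $S\subseteq L$ and $|S|\le N$.

For a single time $x$, let APPROX$(x)$ return at most $k$ centers of loss at most $\alpha\operatorname{opt}(x)$, where $\alpha\ge1$ is a constant. Local search does this in polynomial time (Gupta & Tangwongsan, 2008). For the existence statements, an optimal solution can be used instead.

### 2.2 Algorithms

The first algorithm selects two *key frames* and pairs segments that share a cluster in both.

> **Algorithm 1:** PAIRS$(L,w,k)$; see Lemma 2.2.
>
> **Input:** A weighted set with $m:=|L|-k^2\ge1$.
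> **Output:** $\lceil m/4\rceil$ disjoint pairs of segments.
>
> 1. Let $T$ contain $0$, $1$, and, for every two segments, one time in $[0,1]$ at which their distance is smallest.
> 2. For $x\in T$, set $C_x:=$ APPROX$(x)$ and $\rho(x):=\operatorname{loss}(x,C_x)^{1/r}$.
> 3. Let $x_1\in T$ minimize $\rho(x)$. Let $x_2\in T\setminus\{x_1\}$ minimize $\rho(x)/|x-x_1|$.
> 4. Label each segment by a nearest center of $C_{x_1}$ at time $x_1$ and a nearest center of $C_{x_2}$ at time $x_2$.
> 5. Pair segments of equal label, leaving at most one unpaired segment per label. The *mass* of a pair $(\ell,\ell')$ is $\mu:=\min\{w(\ell),w(\ell')\}$.
> 6. Discard a pair if $\mu\|\ell(x_j)-\ell'(x_j)\|^r>2^{r+2}\rho(x_j)^r/m$ for $j=1$ or $j=2$.
> 7. **Return** any $\lceil m/4\rceil$ of the remaining pairs.

Although only two frames are tested, the pairs are close at all times; see Appendix B.

**Lemma 2.2.** *At least $\lceil m/4\rceil$ pairs remain after Line 6. With $B:=4\alpha\cdot24^r$, each of them satisfies*
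$$\mu\,\|\ell(x)-\ell'(x)\|^r\le\frac Bm\operatorname{opt}(x)\qquad\text{for every }x\in[0,1].$$

**Overview of Algorithm 2.** Each iteration moves the mass of every pair from one member to the other, in a random direction. At least one of the two directions deletes a segment. The excess $|L|-k^2$ thus falls geometrically, and the last iterations dominate the error.

> **Algorithm 2:** TRACK-CORESET$(L,w,k,\epsilon,\delta)$; see Theorem 2.3.
>
> **Input:** A weighted set, an integer $k\ge1$, and $\epsilon,\delta\in(0,1/10]$.
> **Output:** A weighted subset of $L$.
>
> 1. Set $M:=c_0\,k\,\Psi(\epsilon)\log\frac k{\epsilon\delta}$, for a sufficiently large constant $c_0$.
> 2. If $|L|\le k^2+M$, **return** $(L,w)$.
> 3. Let $(\ell_i,\ell_i')$ be the pairs returned by PAIRS$(L,w,k)$, with masses $\mu_i$.
> 4. Draw independent uniform signs $\sigma_i\in\{-1,1\}$. Replace the vector $\sigma$ by $-\sigma$ if this makes Line 5 delete more segments.
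> 5. For every $i$, add $\sigma_i\mu_i$ to $w(\ell_i)$ and subtract it from $w(\ell_i')$. Delete the segments of weight zero, and go to Line 2.

The next theorem is proved in Appendices C and D.

**Theorem 2.3.** *On an input of $n$ weighted segments, Algorithm 2 satisfies the following.*

*(i) Its output is an $(\epsilon,k)$-tracking coreset with probability at least $1-\delta$.*

*(ii) Its output has at most $k^2+O\big(k\,\Psi(\epsilon)\log\frac k{\epsilon\delta}\big)$ segments.*

*(iii) It makes $O(n^2\log n)$ calls to* APPROX *and takes polynomial additional time.*

Tracking coresets are preserved under unions, and their error factors multiply under composition. The merge-reduce scheme (Har-Peled & Mazumdar, 2004) therefore applies. For $n$ unweighted segments, run it with error $O(\epsilon/\log n)$ per level and finish with one call of error $\epsilon/3$. This attains (ii) in time $n\cdot\operatorname{poly}(d,k,1/\epsilon,\log(n/\delta))$.

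### 2.3 Lower bounds

The coefficient of $k^2$ in Theorem 2.3 is optimal as $\epsilon\to0$; see Appendix E.

**Theorem 2.4.** *For every $k\ge1$ and $\epsilon\in(0,1/10]$, there is a set of segments on a line, with integer weights, for which every $(\epsilon,k)$-tracking coreset has size at least*
$$(1-6\epsilon)k^2-2k.$$
*This holds even if the coreset may contain arbitrary segments of $\mathbb R^d$.*

Together, Theorems 2.3 and 2.4 give our answer to Problem 1.

**Corollary 2.5.** *For all $k,d\ge1$ and $\epsilon\in(0,1/10]$,*
$$(1-6\epsilon)k^2-2k\ \le\ N(k,\epsilon,d)\ \le\ k^2+O\big(k\,\Psi(\epsilon)\log(k/\epsilon)\big).$$
*In particular, $N(k,\epsilon,d)=\Theta(k^2)$ for fixed $\epsilon$. If $k\to\infty$ and $\epsilon\to0$ with $\epsilon^{-r-2}\log^3k=o(k)$, then, uniformly in $d$,*
$$N(k,\epsilon,d)=(1+o(1))\,k^2.$$
*For fixed $d$, the last condition can be relaxed to $\epsilon^{-\bar r}\log k=o(k)$.*

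**M-estimators.** A size independent of $n$ is impossible for general robust losses, even with one center.

**Proposition 2.6.** *Replace $D^r$ by $\min\{1,D^2\}$. For infinitely many $n$, there is a multiset of $n$ unweighted segments on a line such that every subset that forms a $(1/10,1)$-tracking coreset has size $\Omega(\log n)$.*

## 3 DISCUSSION

We know of no earlier bound on $N(k,\epsilon,d)$ that is independent of $n$. The closest works are as follows.

**Segment clustering.** The coreset of Anonymous (2024) has size $(k+1)^{O(k)}$ times a factor polylogarithmic in $n$. It supports weighted centers and log-Lipschitz losses, which ours does not. It supports neither moving centers nor individual instants.

**Har-Peled (2004).** This is the closest earlier work. It partitions points that move with degree $g$ into $k^{g+1}$ fixed clusters that compete with the optimal $k$-*center* radius at all times. The overlay of two well-chosen frames in Lines 3–4 of Algorithm 1, and the estimate (1) below, adapt its idea to sums. Such a partition gives a constant-factor guarantee. Theorem 2.3 shows that accuracy $1\pm\epsilon$ for sums costs only an additive term, near-linear in $k$. Theorem 2.4 bounds all reweighted sets of segments, whether or not they arise from a partition.

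**Maintained summaries.** Feldman et al. (2013) keep a coreset of moving clients for the maximum distance. It is updated as the clients move, and its size depends on $n$.

**Stationary points.** In unrestricted dimension, the optimal size of a subset coreset for stationary points is
$$\tilde\Theta\big(\min\{k\epsilon^{-r-2},\ k^{(2r+2)/(r+2)}\epsilon^{-2}\}\big)$$
(Cohen-Addad et al., 2022; Huang et al., 2024; Hu et al., 2026). For $\epsilon\ge k^{-1/(r+2)}$, our upper bound is thus $k^2$ plus the stationary optimum, up to logarithmic factors in the second term. Once $\epsilon$ is below this threshold by a large enough polylogarithmic factor, stationary points alone require $\omega(k^2)$. Hence the dimension-free range of $\epsilon$ in Corollary 2.5 is best possible up to such factors.

**Techniques.** Repeated halving is classical in discrepancy theory (Chazelle & Matoušek, 1996). Chaining for clustering coresets follows Cohen-Addad et al. (2022). The greedy projection in Lemma C.1 is a known device; see Bucarelli et al. (2023). We combine it with a count of sign patterns, in which time is just one more variable.

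# APPENDIX

## A FUTURE WORK AND CONCLUSION

At a fixed accuracy, linear motion raises the coreset size from near-linear in $k$ to quadratic. Several questions remain open.

- For fixed $\epsilon$, we locate the coefficient of $k^2$ only within $[1-6\epsilon,1]$. We also do not determine the size in high dimension for $\epsilon\ll k^{-1/(r+2)}$.
- Our hard instance has fewer than $k^2$ distinct segments, but its coordinates and multiplicities are exponential in $k$. Polynomially bounded inputs may have smaller coresets.
- We do not know whether the exponent of $k$ grows for polynomial trajectories of higher degree.

## B ANALYSIS OF ALGORITHM 1

We first show that the times in $T$ control all other times.

**Lemma B.1.** *Let $y<y'$ be consecutive elements of $T$, and let $x=(1-s)y+sy'$ with $s\in[0,1]$. Then*
$$(1-s)\operatorname{opt}(y)^{1/r}+s\operatorname{opt}(y')^{1/r}\le4\operatorname{opt}(x)^{1/r}.$$

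*Proof.* Let $\Delta=\ell-\ell'$ be the difference of two input segments. The convex function $\|\Delta(\cdot)\|^2$ attains its minimum over $[0,1]$ in $T$, so it is monotone on $[y,y']$. If it is non-increasing, its derivative at $y'$ gives $\langle\Delta(y'),\Delta(y')-\Delta(y)\rangle\le0$, and hence $\langle\Delta(y),\Delta(y')\rangle\ge0$. If it is non-decreasing, its derivative at $y$ gives the same conclusion. Since $\Delta(x)=(1-s)\Delta(y)+s\Delta(y')$, we get $\|\Delta(x)\|\ge(1-s)\|\Delta(y)\|$.

Let $C$ be optimal at time $x$. For each center, choose an input segment nearest to it at time $x$. Let $A$ be the set of chosen segments, and $A(t)$ their positions at time $t$. For every $\ell\in L$,
$$(1-s)\,D(\ell(y),A(y))\le D(\ell(x),A(x))\le2D(\ell(x),C),$$
where the first inequality is by the previous paragraph and the second is by the triangle inequality. Summing weighted $r$-th powers gives $(1-s)\operatorname{opt}(y)^{1/r}\le2\operatorname{opt}(x)^{1/r}$. The term with $y'$ is symmetric. □

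**Proof of Lemma 2.2.** There are at most $k^2$ labels, so Line 5 forms at least $m/2$ pairs. Fix $j\in\{1,2\}$. The members of a pair share a nearest center at time $x_j$, so
$$\sum_{\text{pairs}}\mu\|\ell(x_j)-\ell'(x_j)\|^r\le2^{r-1}\rho(x_j)^r.$$
At most $m/8$ pairs therefore fail the test for $j$, and none fail if $\rho(x_j)=0$. At least $m/4$ pairs remain.

Fix a remaining pair and put $g:=(m\mu/2^{r+2})^{1/r}(\ell-\ell')$. This map is affine, and $\|g(x_j)\|\le\rho(x_j)$ for $j=1,2$. For $x\in T$,
$$\|g(x)\|\le\|g(x_1)\|+\frac{|x-x_1|}{|x_2-x_1|}\|g(x_2)-g(x_1)\|\le\rho(x_1)+2|x-x_1|\frac{\rho(x_2)}{|x_2-x_1|}\le3\rho(x),\tag{1}$$
where the second inequality uses $\rho(x_1)\le\rho(x_2)$ and the third uses both choices in Line 3.

Thus $\|g(x)\|\le3(\alpha\operatorname{opt}(x))^{1/r}$ on $T$. By the convexity of $\|g\|$ and Lemma B.1, $\|g(x)\|\le12(\alpha\operatorname{opt}(x))^{1/r}$ on all of $[0,1]$. Taking $r$-th powers proves the lemma, since $2^{r+2}\cdot12^r\alpha=B$. □

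## C BOUNDING THE NUMBER OF QUERY CLASSES

We group the queries, over all times, into few classes of similar behavior. The first step describes a center by a few input points.

**Lemma C.1.** *Let $P\subset\mathbb R^d$ be finite and non-empty, let $c\in\mathbb R^d$, and let $s\ge1$ be an integer. There is a point $c'$ in the affine hull of at most $1+\min\{s,d\}$ points of $P$ such that, for every $p\in P$,*
$$\|p-c'\|^2+\|c-c'\|^2\in(1\pm4/\sqrt s)\,\|p-c\|^2.$$

*Proof.* Let $p_0\in P$ be nearest to $c$. Start with the affine subspace $H=\{p_0\}$. Let $c'$ denote the projection of $c$ on the current $H$, and put $e:=c-c'$. While some $p\in P$ satisfies
$$|\langle p-p_0,e\rangle|>\|p-p_0\|\,\|c-p_0\|/\sqrt s,$$
replace $H$ by the affine hull of $H\cup\{p\}$.

Such a point $p$ lies outside $H$, so there are at most $d$ steps. The new subspace contains the line $c'+\mathbb R(p-p_0)$, so each step lowers $\|e\|^2$ by more than $\|c-p_0\|^2/s$. Initially $\|e\|^2=\|c-p_0\|^2$, so there are also at most $s$ steps.

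At termination, every $p\in P$ satisfies
$$\|p-c\|^2=\|p-c'\|^2+\|e\|^2-2\langle p-p_0,e\rangle .$$
The choice of $p_0$ gives $\|c-p_0\|\le\|p-c\|$ and $\|p-p_0\|\le2\|p-c\|$. The last term is therefore at most $4\|p-c\|^2/\sqrt s$ in absolute value. □

We use the following form of Warren's bound. Any $p$ real polynomials of degree at most $4$ in $v\ge2$ variables attain at most $(200p)^v$ sign vectors in $\{-,0,+\}^p$. For $p\ge v$ this follows from Theorem 6.2.1 of Matoušek (2002), and for $p<v$ it is trivial.

For a query $Q=(x,C)$ of positive loss, let $f_Q(\ell):=w(\ell)D(\ell(x),C)^r/\operatorname{loss}(Q)$.

**Lemma C.2.** *Let $n=|L|\ge k$ and $\eta\in(0,1/2]$. The queries of positive loss can be partitioned into*
$$\exp\big(O(k\min\{d,\eta^{-2}\}\log(n/\eta))\big)$$
*classes such that, for $Q,Q'$ in one class and every $\ell\in L$,*
$$|f_Q(\ell)-f_{Q'}(\ell)|\le\eta\big(\min\{f_Q(\ell),f_{Q'}(\ell)\}+1/n\big).\tag{2}$$

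*Proof.* Put $\xi:=\eta/4$. Choose an integer $s=O(\eta^{-2})$, $s>16$, for which both numbers $(1\pm4/\sqrt s)^{r/2}$ lie in $[1-\xi,1+\xi]$. Let $s':=\min\{s,d\}$.

Given $Q=(x,C)$, list the centers as $c_1,\dots,c_k$, with repetitions if needed. Apply Lemma C.1 to each $c_i$ and the positions of the segments at time $x$. This gives segments $\ell_{i,0},\dots,\ell_{i,s'}\in L$, reals $\beta_{i,j}$, and $h_i\ge0$ such that
$$\Pi_{\ell,i}:=\Big\|\ell(x)-\ell_{i,0}(x)-\sum_{j=1}^{s'}\beta_{i,j}\big(\ell_{i,j}(x)-\ell_{i,0}(x)\big)\Big\|^2+h_i$$
lies in $(1\pm4/\sqrt s)\|\ell(x)-c_i\|^2$ for every $\ell\in L$. Hence
$$\tilde f_Q(\ell):=\frac{w(\ell)\min_i\Pi_{\ell,i}^{r/2}}{\operatorname{loss}(Q)}\in(1\pm\xi)f_Q(\ell).$$
In particular, $0\le\tilde f_Q(\ell)\le2$.

Put $y:=\operatorname{loss}(Q)^{2/r}$. Define the class of $Q$ by the list $(\ell_{i,j})$ together with the signs of
$$\Pi_{\ell,i}-y\Big(\frac{t\xi}{n\,w(\ell)}\Big)^{2/r},\qquad\ell\in L,\quad1\le i\le k,\quad t=1,\dots,\lceil2n/\xi\rceil.\tag{3}$$
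There are at most $n^{k(s'+1)}$ lists. For a fixed list, the expressions (3) are $O(kn^2/\eta)$ polynomials of degree at most $4$ in $x,y,(\beta_{i,j}),(h_i)$. Regard these $k(s'+1)+2$ quantities as free variables. Warren's bound then gives the claimed number of classes.

The signs determine $\lfloor n\tilde f_Q(\ell)/\xi\rfloor$. Two queries in one class therefore satisfy $|\tilde f_Q(\ell)-\tilde f_{Q'}(\ell)|\le\xi/n$. If $f_Q(\ell)\ge f_{Q'}(\ell)$, this gives
$$(1-\xi)f_Q(\ell)\le(1+\xi)f_{Q'}(\ell)+\xi/n,$$
which implies (2). □

## D ANALYSIS OF ALGORITHM 2

We first bound the error of a single iteration.

**Lemma D.1.** *There is a constant $c_1\ge1$ with the following property. Consider an iteration that starts with $n=k^2+m$ segments. Let $\gamma\in(0,1/10]$ and $\Lambda:=\log(n/(\gamma\delta))$, and suppose that $m\ge k\Psi(\gamma)\Lambda$. Then, with probability at least $1-\delta/n^2$, the iteration changes the loss of every query by a relative amount of at most $c_1\gamma$.*

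*Proof.* No segment is added, so a query of loss zero keeps loss zero. For any other query $Q=(x,C)$, put
$$a_i:=\frac{\mu_iD(\ell_i(x),C)^r}{\operatorname{loss}(Q)},\qquad b_i:=\frac{\mu_iD(\ell'_i(x),C)^r}{\operatorname{loss}(Q)}.$$
The relative change is $|\sum_i\sigma_i(a_i-b_i)|$. It is the same for $\sigma$ and $-\sigma$, so we may ignore the replacement in Line 4.

Let $\theta:=(B/m)^{1/r}$. We have
$$\sum_i(a_i+b_i)\le1,\qquad|a_i^{1/r}-b_i^{1/r}|\le\theta,\tag{4}$$
where the first inequality holds because the pairs are disjoint and $\mu_i$ is at most both weights. The second follows from the triangle inequality, Lemma 2.2, and $\operatorname{opt}(x)\le\operatorname{loss}(Q)$.

**Truncation.** Put $\tau:=(\theta/\gamma)^r=B/(m\gamma^r)$, so that $\tau\ge1/n$. Define the vector $z=z(Q)$ by
$$z_i:=\min\{a_i,\tau\}-\min\{b_i,\tau\}.$$
Let $h_i:=\max\{a_i,b_i\}$. If $h_i\le\tau$, then $z_i=a_i-b_i$. Otherwise, by (4) and the mean value theorem,
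$$|a_i-b_i-z_i|\le|a_i-b_i|\le r\theta h_i^{1-1/r}\le r\gamma h_i .$$
These errors sum to at most $r\gamma$. It remains to prove that $\sup_Q|\langle\sigma,z(Q)\rangle|=O(\gamma)$.

**Queries in one class.** Inequality (2) remains true when both of its numbers are multiplied by a factor in $(0,1]$, and when both are truncated at $\tau$. Since $a_i=(\mu_i/w(\ell_i))f_Q(\ell_i)$, and similarly for $b_i$, it applies to both terms of $z_i$. For $Q,Q'$ in one class of Lemma C.2, the vectors $z=z(Q)$ and $z'=z(Q')$ thus satisfy
$$\|z-z'\|_1\le2\eta,\qquad\|z-z'\|_\infty\le4\eta\tau,\qquad\|z-z'\|_2^2\le8\eta^2\tau.\tag{5}$$
Also, $\|z\|_2^2\le\|z\|_1\|z\|_\infty\le\tau$.

We fix one representative query in each class. By Hoeffding's inequality, for any fixed finite set $V$ of vectors, with probability at least $1-\delta'$,
$$|\langle\sigma,v\rangle|\le\|v\|_2\sqrt{2\ln(2|V|/\delta')}\qquad\text{for all }v\in V.\tag{6}$$

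**Case 1: $\Psi(\gamma)=\gamma^{-r-2}\log^2(1/\gamma)$.** Let $J:=\lceil\log(1/\gamma)\rceil$ and $z^{(0)}:=0$. For $1\le j\le J$, let $z^{(j)}$ be the vector of the representative of $Q$ for $\eta=2^{-j}$. By (5) and $\|z\|_2^2\le\tau$, the increment $z^{(j)}-z^{(j-1)}$ has norm $O(2^{-j}\sqrt\tau)$. By Lemma C.2, it takes $\exp(O(k4^j\Lambda))$ values as $Q$ varies.

Apply (6) to the increments at each level, with $\delta'=\delta/(Jn^2)$. Simultaneously for all $Q$,
$$|\langle\sigma,z\rangle|\le\|z-z^{(J)}\|_1+\sum_{j=1}^J|\langle\sigma,z^{(j)}-z^{(j-1)}\rangle|\le2\gamma+O\big(J\sqrt{k\Lambda\tau}\big)=O(\gamma),$$
where the last step uses $k\Lambda\tau\le B\gamma^2/\log^2(1/\gamma)$, by the assumption on $m$.

**Case 2: $\Psi(\gamma)=d\gamma^{-\bar r}$.** Put $\bar h_i:=\min\{h_i,\tau\}$, so that $\sum_i\bar h_i\le1$. Truncation does not increase the difference of the $r$-th roots in (4). Hence
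$$\|z\|_2^2\le r^2\theta^2\sum_i\bar h_i^{\,2-2/r}.$$
For $r\le2$, the sum is at most $m^{2/r-1}$ by concavity, as there are at most $m$ pairs. For $r\ge2$, it is at most $\tau^{1-2/r}$. In both cases $\|z\|_2^2=O(\gamma^{2-\bar r}/m)$.

Apply (6) to the representatives for $\eta=\gamma$, with $\delta'=\delta/n^2$. By (5), for all $Q$,
$$|\langle\sigma,z\rangle|\le2\gamma+O\Big(\sqrt{kd\Lambda\gamma^{2-\bar r}/m}\Big)=O(\gamma).\qquad\square$$

**Proof of Theorem 2.3.** For each pair, at least one of the two signs deletes a segment. One of $\sigma$ and $-\sigma$ therefore deletes at least $m/8$ segments. Each iteration thus multiplies $m=|L|-k^2$ by at most $7/8$. Together with Line 2 and $|T|=O(n^2)$, this proves (ii) and (iii).

To prove (i), put
$$\Lambda_0:=\log\frac k{\epsilon\delta},\qquad\beta:=\frac1{2r+8},\qquad c:=\frac{1-(7/8)^\beta}{2c_1}.$$
For an iteration that starts with $n'=k^2+m$ segments, let $u:=m/M>1$ and $\gamma:=c\,\epsilon\,u^{-\beta}$.

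We check the assumption of Lemma D.1. The function $t\log(1/t)$ is increasing on $(0,1/10]$, so
$$\Psi(\gamma)\le(\epsilon/\gamma)^{r+4}\,\Psi(\epsilon)=O\big(\sqrt u\,\Psi(\epsilon)\big).$$
Since $\Psi(\epsilon)\le\epsilon^{-r-4}$, for $c_0\ge2$ we also have
$$\log\frac{n'}{\gamma\delta}=O(\Lambda_0+\log c_0+\log u)=O\big(\Lambda_0\sqrt u\log c_0\big),$$
with constants independent of $c_0$. Multiplying these bounds gives
$$k\Psi(\gamma)\log\frac{n'}{\gamma\delta}=O\Big(m\cdot\frac{\log c_0}{c_0}\Big),$$
which is at most $m$ when $c_0$ is large.

Conditioned on the past, the iteration thus fails with probability at most $\delta/(n')^2$. Along any run, the values of $n'$ are distinct integers that are at least $2$. These conditional probabilities therefore sum to less than $\delta$.

Suppose that no iteration fails. Read from the last iteration backwards, the values of $u$ are at least $1,\,8/7,\,(8/7)^2,\dots$. The relative errors sum to at most
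$$c_1c\,\epsilon\sum_{j\ge0}(7/8)^{\beta j}=\epsilon/2.$$
Every loss is thus multiplied by a factor in $[1-\epsilon/2,\,e^{\epsilon/2}]\subset[1-\epsilon,1+\epsilon]$. □

## E ANALYSIS OF THE LOWER BOUNDS

**Proof of Theorem 2.4.** The claim is trivial for $k=1$, so let $k\ge2$. Let $q\ge1$ be the largest integer with $(1+2\epsilon)q<k$. Put
$$b:=\big\lceil\max\{1+2/\epsilon,\ 2^r\}\big\rceil,\qquad\lambda:=b^{2/r}\ge4 .$$
The input consists of the $q^2$ weighted segments
$$\ell_{ij}(x):=(1-x)\lambda^i+x\lambda^j,\qquad w(\ell_{ij}):=b^{2q-i-j},\qquad1\le i,j\le q.$$
Let $(S,w')$ be any $(\epsilon,k)$-tracking coreset for this input.

**The coreset is a subset.** At times $0$ and $1$, the centers $\{\lambda,\dots,\lambda^q\}$ have loss zero. Both endpoints of every segment of $S$ therefore lie in this set. Hence every segment of $S$ is one of the $\ell_{ij}$.

**Each diagonal dominates at some instant.** Fix an integer $s$ with $|s|<q$, and let $x_s:=\lambda^s/(1+\lambda^s)$. Measure lengths in units of $1/(1+\lambda^s)$. At time $x_s$, the segment $\ell_{ij}$ is then at $\lambda^i+\lambda^{j+s}$. Take the centers
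$$C_s:=\{\lambda^{\max\{i,j+s\}}:1\le i,j\le q\}.$$
Their exponents range from $\max\{0,s\}+1$ to $\max\{0,s\}+q$, so $|C_s|=q$.

Write $e:=\max\{i,j+s\}$. The position of $\ell_{ij}$ lies in $(\lambda^e,2\lambda^e]$. Since $\lambda\ge4$, its nearest center is $\lambda^e$. Its contribution to the loss is
$$b^{2q-i-j}\,\lambda^{r\min\{i,j+s\}}=b^{2q+s}\cdot b^{-|i-j-s|}.$$
Measure losses in units of $b^{2q+s}$. Each segment on the diagonal $i-j=s$ then contributes exactly $1$, and the total loss is $F_s:=\sum_{i,j}b^{-|i-j-s|}$. Since $\sum_{t\in\mathbb Z}b^{-|t|}=\frac{b+1}{b-1}\le1+\epsilon$, we obtain
$$F_s\le(1+\epsilon)q,\qquad\sum_sF_s\le(1+\epsilon)q^2.\tag{7}$$

**Spare centers detect omitted segments.** Suppose that $S$ omits $o_s$ segments of the diagonal $i-j=s$. Choose $z:=\min\{o_s,k-q\}$ of them, and add their positions $2\lambda^i$ to $C_s$. The new query has at most $k$ centers.

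No other segment changes its distance to the centers. Indeed, a segment off the diagonal lies in $(\lambda^e,\frac54\lambda^e]$, so it is nearer to $\lambda^e$ than to any point $2\lambda^i$. An unchosen segment on the diagonal lies at $2\lambda^e$. Its distance is $\lambda^e$ from its old center and at least $\frac32\lambda^e$ from every new one.

The input loss thus falls from $F_s$ to $F_s-z$, whereas the loss of $S$ is unchanged. Applying Definition 1.2 to both queries gives $(1-\epsilon)F_s\le(1+\epsilon)(F_s-z)$. By (7) and the choice of $q$,
$$z\le\frac{2\epsilon F_s}{1+\epsilon}\le2\epsilon q<k-q.$$
Hence $z=o_s$. Summing over $s$ and using (7) again gives $\sum_so_s\le2\epsilon q^2$.

Finally, $q\ge k/(1+2\epsilon)-1\ge(1-2\epsilon)k-1\ge0$. Therefore
$$|S|\ge(1-2\epsilon)q^2\ge(1-2\epsilon)^3k^2-2k\ge(1-6\epsilon)k^2-2k.\qquad\square$$

**Proof of Proposition 2.6.** For $0\le j\le q$, take $4^{q-j}$ copies of $\ell_j(x):=4^jx$. Then $n<4^{q+1}$. At time $4^{-i}$, with the center at $0$, the copies of $\ell_j$ contribute
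$$4^{q-j}\min\{1,16^{j-i}\}=4^{q-i}\cdot4^{-|i-j|}.$$

Suppose that a coreset gives these copies total weight $\theta_j4^{q-j}$, and let $G(i):=\sum_j\theta_j4^{-|i-j|}$. For $0\le i\le q$ we have $1\le\sum_j4^{-|i-j|}\le5/3$, so $9/10\le G(i)\le11/6$. If $\theta_i=0$ for some $0<i<q$, then
$$\frac{11}3\ge G(i-1)+G(i+1)=\frac{17}4\,G(i)\ge\frac{153}{40},$$
which is false. The coreset thus contains at least $q-1=\Omega(\log n)$ segments. □
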